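# Reach-avoid Verification Based on a Maximum Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short proof of the theorem of Xue, Zhan, Fränzle, Wang and Liu that guidance-barrier functions certify reach-avoid properties of ordinary differential equations. Their certificate consists of two functions $v$ and $w$. Existing proofs follow a trajectory twice, first to show that it remains safe and then to show that it cannot miss the target forever. We instead maximize the single function $ve^{w}$ over the compact set of states at which the property fails. One derivative, taken at the maximizer, completes the proof. The argument covers the most expressive of their constraints, under weaker assumptions. It also gives a common proof of their two theorems on discount value functions. Two examples illustrate the construction.

**Index Terms.** Ordinary differential equations; reach-avoid verification; guidance-barrier functions.

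## I. Introduction

A safety-critical system is often required to arrive at a target without leaving a safe region on the way. One can try to verify this requirement by computing reachable states. Alternatively, one can search for functions satisfying inequalities that imply it. The second approach needs no bound on the time horizon, and it rests on a theorem stating that the inequalities are sound.

Xue, Zhan, Fränzle, Wang and Liu [1] proved such a theorem for *guidance-barrier functions*. They characterize a discount value function by two systems of equations [1, Theorems 1 and 2] and relax these equations into inequalities. Their final and most expressive criterion is [1, Proposition 7], which we take as their main result. It contains their exponential and asymptotic criteria [1, Propositions 4 and 5].

In this paper we prove all of these statements from one observation. The product $ve^{w}$ has the sign of $v$, and its Lie derivative is positive wherever $v$ is positive outside the target. A state that fails the reach-avoid property continues to fail it while it moves inside the safe set. Hence $ve^{w}$ cannot have a positive maximum among the failing states.

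Our contributions are the following.

1. We prove the main result of [1] at full strength by inspecting one point. The proof has no exit time, classification of trajectories, integration or limit $t\to\infty$.
2. We deduce both value function theorems of [1] in one argument. We also show that their equations have no continuously differentiable solution when the target is nonempty, so the usable content of [1] lies in its inequalities.

### Related Work

Prajna and Rantzer [2] certify reach-avoid properties with one function whose Lie derivative has a strict sign throughout the safe set outside the target. The exponential criterion comes from Korda, Henrion and Jones [3]. The closest works to ours are [1] and Xue's subsequent papers [4], [5]. The shortest earlier proof known to us is that of [4, Theorem 2], which condenses the two-stage argument of [1]. The same two stages appear in [5].

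The tools used here are classical. A function that is positive and strictly increasing in a region, and vanishes on its boundary, is the device of Chetaev's instability theorem [6]. Combining a non-strict Lyapunov function with an auxiliary function to obtain a strict one is a known technique in the setting of Matrosov's theorem; see Malisoff and Mazenc [7]. Wang and Krstic [8] merge a control Lyapunov function and a control barrier function, in some cases using an exponential factor. Making a differential inequality strict and then examining a maximizer is the usual way to prove a maximum principle [9]. What we add is the choice of $ve^{w}$ and its maximization over the failing states, which we have not seen used for this theorem. No result of [1]–[9] is used in our proofs.

Section II states the problem and the results to be proved. Section III contains the proofs, Section IV gives examples, and Section V concludes.

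## II. Preliminaries

This section fixes the setting and recalls the statements of [1]. We write $\overline{\mathcal X}$ and $\partial\mathcal X$ for the closure and boundary of a set $\mathcal X$, and $1_{\mathcal X}$ for its indicator function. Vectors are set in boldface.

### A. Problem Statement

Consider the system

$$\dot{\boldsymbol x}=\boldsymbol f(\boldsymbol x),\tag{1}$$

where $\boldsymbol f:\mathbb R^n\to\mathbb R^n$ is locally Lipschitz. We use two textbook facts [10, Theorems 3.1 and 3.5].

- *Existence and uniqueness.* Each state $\boldsymbol x$ has a unique trajectory $\boldsymbol\phi_{\boldsymbol x}$ with $\boldsymbol\phi_{\boldsymbol x}(0)=\boldsymbol x$, defined at least for a short time.
- *Continuous dependence.* If $\boldsymbol\phi_{\boldsymbol x}$ is defined on $[0,T]$, then so is $\boldsymbol\phi_{\boldsymbol y}$ for all $\boldsymbol y$ near $\boldsymbol x$, and $\boldsymbol\phi_{\boldsymbol y}\to\boldsymbol\phi_{\boldsymbol x}$ uniformly on $[0,T]$ as $\boldsymbol y\to\boldsymbol x$.

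The safe set $\mathcal X$ is bounded and open, the target set $\mathcal X_r\subseteq\mathcal X$ is open, and the initial set $\mathcal X_0\subseteq\mathcal X$ is arbitrary. This includes the setting of [1], where $\boldsymbol f$ is polynomial and the sets are defined by strict polynomial inequalities.

We call $v:\overline{\mathcal X}\to\mathbb R$ *admissible* if it is continuous on $\overline{\mathcal X}$ and continuously differentiable in $\mathcal X$. Its Lie derivative is $\mathcal Lv=\nabla v\cdot\boldsymbol f$.

**Definition 1 (Reach-avoid Property).** The reach-avoid set is

$$\mathcal{RA}=\{\boldsymbol x\mid \exists T\ge 0.\ \boldsymbol\phi_{\boldsymbol x}(T)\in\mathcal X_r\ \wedge\ \boldsymbol\phi_{\boldsymbol x}([0,T])\subseteq\mathcal X\}.$$

The *reach-avoid property* is the inclusion $\mathcal X_0\subseteq\mathcal{RA}$.

Note that $\mathcal X_r\subseteq\mathcal{RA}\subseteq\mathcal X$. Requiring $T>0$, as [1, Definition 1] does, changes nothing, because a trajectory that starts in the open set $\mathcal X_r$ stays there for a short time.

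### B. Existing Methods

The main result of [1] reads as follows.

**Proposition 1** ([1, Proposition 7]). *Let $v,w$ be continuously differentiable on $\overline{\mathcal X}$. Let $\alpha$ be a continuous function that is nonnegative on $\{\boldsymbol x\in\overline{\mathcal X\setminus\mathcal X_r}\mid v(\boldsymbol x)\ge0\}$. The reach-avoid property holds if*

$$v(\boldsymbol x)>0,\quad\forall\boldsymbol x\in\mathcal X_0,\tag{2}$$

$$\mathcal Lv(\boldsymbol x)\ge\alpha(\boldsymbol x),\quad\forall\boldsymbol x\in\overline{\mathcal X\setminus\mathcal X_r},\tag{3}$$

$$\mathcal Lw(\boldsymbol x)\ge v(\boldsymbol x),\quad\forall\boldsymbol x\in\overline{\mathcal X\setminus\mathcal X_r},\tag{4}$$

$$v(\boldsymbol x)\le0,\quad\forall\boldsymbol x\in\partial\mathcal X.\tag{5}$$

For comparison, we outline the argument of [1], [4]. The first stage integrates (3) up to a supposed first exit from $\{v>0\}$ and shows that no exit precedes the target. A trajectory that misses the target therefore stays in a bounded set and exists for all time. The second stage inserts the bound $v\ge v(\boldsymbol x_0)$ from the first stage into (4), integrates again, and lets $t\to\infty$ to contradict the boundedness of $w$.

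## III. Reach-avoid Verification

Subsection III-A contains the whole proof of Proposition 1. Subsections III-B and III-C derive the other results of [1].

### A. A Maximum Principle

We replace (3) and (4) by one weaker constraint.

**Theorem 1.** *Let $v,w$ be admissible, and let $\mathcal R=\{\boldsymbol x\in\overline{\mathcal X}\mid v(\boldsymbol x)>0\}$. If (5) holds and*

$$\mathcal Lv(\boldsymbol x)+v(\boldsymbol x)\,\mathcal Lw(\boldsymbol x)>0,\quad\forall\boldsymbol x\in\mathcal R\setminus\mathcal X_r,\tag{6}$$

*then $\mathcal R\subseteq\mathcal{RA}$.*

*Proof.* Since $\mathcal X$ and $\mathcal X_r$ are open, continuous dependence shows that $\mathcal{RA}$ is open. Thus $\mathcal F=\overline{\mathcal X}\setminus\mathcal{RA}$ is compact.

Suppose that $\mathcal F$ meets $\mathcal R$. Then $u=ve^{w}$ attains a positive maximum over $\mathcal F$ at some $\boldsymbol p$. This point lies in $\mathcal R\setminus\mathcal X_r$, so (5) gives $\boldsymbol p\in\mathcal X$ and (6) gives

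$$\mathcal Lu(\boldsymbol p)=e^{w(\boldsymbol p)}(\mathcal Lv+v\,\mathcal Lw)(\boldsymbol p)>0.$$

For small $t>0$ we therefore have $\boldsymbol\phi_{\boldsymbol p}([0,t])\subseteq\mathcal X$ and $u(\boldsymbol\phi_{\boldsymbol p}(t))>u(\boldsymbol p)$. Maximality forces $\boldsymbol\phi_{\boldsymbol p}(t)\in\mathcal{RA}$. But a state that reaches $\mathcal{RA}$ without leaving $\mathcal X$ is itself in $\mathcal{RA}$, which contradicts $\boldsymbol p\in\mathcal F$. ∎

*Proof of Proposition 1.* On $\mathcal R\setminus\mathcal X_r$, constraints (3) and (4) give $\mathcal Lv+v\,\mathcal Lw\ge v^2>0$. Hence $\mathcal X_0\subseteq\mathcal R\subseteq\mathcal{RA}$, by (2) and Theorem 1. ∎

**Remark 1.** The earlier proof relies on the continuation of bounded solutions for all time. Ours relies on continuous dependence instead, and evaluates the constraints only at $\boldsymbol p$. The earlier proof also yields a bound on the hitting time. That bound is not part of the statement, and we do not derive it.

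### B. Exponential and Asymptotic Guidance-barrier Functions

The remaining criteria of [1] follow at once.

1. The exponential criterion [1, Proposition 4] assumes (2), (5) and $\mathcal Lv\ge\beta v$ on $\overline{\mathcal X\setminus\mathcal X_r}$, where $\beta>0$. Then (6) holds with $w=0$.
2. The asymptotic criterion [1, Proposition 5] is Proposition 1 with $\alpha=0$.
3. The combined criterion [1, Proposition 6] assumes $v_1+v_2>0$ on $\mathcal X_0$, where $v_1$ and $v_2$ satisfy the asymptotic and exponential constraints, respectively, apart from (2). As noted there, one of the two functions is positive at each initial state. Theorem 1 applies to that function.

It is also shown in [1] that trajectories remain in $\mathcal R$ on their way to the target. This follows by changing the safe set.

**Corollary 1.** *Under the assumptions of Theorem 1, every trajectory starting in $\mathcal R$ enters $\mathcal X_r$ without having left $\mathcal R$.*

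*Proof.* By (5), $\mathcal R$ is an open subset of $\mathcal X$, so $v\le0$ on $\partial\mathcal R$. Apply Theorem 1 with safe set $\mathcal R$ and target set $\mathcal R\cap\mathcal X_r$. ∎

### C. Discount Value Functions

For $\beta\ge0$ and $\boldsymbol x\in\overline{\mathcal X}$, the value function of [1] is

$$V(\boldsymbol x)=\sup_{t\ge0}e^{-\beta t}\,1_{\mathcal X_r}(\widehat{\boldsymbol\phi}_{\boldsymbol x}(t)),$$

where $\widehat{\boldsymbol\phi}_{\boldsymbol x}$ is the trajectory of (1), stopped when it meets $\partial\mathcal X$. The stopped trajectory visits $\mathcal X_r$ exactly when $\boldsymbol x\in\mathcal{RA}$. Hence $V=0$ outside $\mathcal{RA}$, while on $\mathcal{RA}$ we have

$$V(\boldsymbol x)=e^{-\beta\tau_{\boldsymbol x}},\qquad \tau_{\boldsymbol x}=\inf\{t\ge0\mid\boldsymbol\phi_{\boldsymbol x}(t)\in\mathcal X_r\}.$$

**Theorem 2.** *Let $\beta\ge0$, and let $v,w$ be admissible functions such that*

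$$\mathcal Lv(\boldsymbol x)=\beta v(\boldsymbol x),\quad \mathcal Lw(\boldsymbol x)=v(\boldsymbol x),\quad\forall\boldsymbol x\in\mathcal X\setminus\mathcal X_r,\tag{7}$$

$$v(\boldsymbol x)=0,\quad\forall\boldsymbol x\in\partial\mathcal X,\tag{8}$$

$$v(\boldsymbol x)=1,\quad\forall\boldsymbol x\in\mathcal X_r.\tag{9}$$

*Then $v=V$ on $\overline{\mathcal X}$. In particular, $\{v>0\}=\mathcal{RA}$, and $\{v=1\}=\mathcal{RA}$ if $\beta=0$.*

*Proof.* Where $v>0$, equation (7) gives $\mathcal Lv+v\,\mathcal Lw=\beta v+v^2>0$. Theorem 1 thus shows that $v\le0$ outside $\mathcal{RA}$. The pair $(-v,-w)$ also satisfies (7) and (8), so $v=0$ outside $\mathcal{RA}$.

For $\boldsymbol x\in\mathcal{RA}$, equation (7) makes $e^{-\beta t}v(\boldsymbol\phi_{\boldsymbol x}(t))$ constant on $[0,\tau_{\boldsymbol x}]$. The endpoint $\boldsymbol\phi_{\boldsymbol x}(\tau_{\boldsymbol x})$ lies in $\overline{\mathcal X_r}$, where $v=1$ by (9) and continuity. Hence $v(\boldsymbol x)=e^{-\beta\tau_{\boldsymbol x}}$. ∎

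The case $\beta=0$ gives [1, Theorem 2]. For $\beta>0$, the second equation in (7) follows from the first on taking $w=v/\beta$. This gives [1, Theorem 1], without its assumption that $0\le v\le1$.

These equations are more restrictive than they appear, although the proof above did not exploit this.

**Proposition 2.** *If $\mathcal X_r\neq\emptyset$, then (7)–(9) have no admissible solution.*

*Proof.* Suppose that $(v,w)$ is a solution. The sets $\mathcal X_r$ and $\mathcal{RA}$ are nonempty, bounded and open, so each has a boundary point, which it does not contain.

If $\beta>0$, take $\boldsymbol p\in\partial\mathcal X_r$. Then $v(\boldsymbol p)=1$, so $\boldsymbol p\in\mathcal X\setminus\mathcal X_r$ by (8). The gradient of $v$ vanishes on $\mathcal X_r$, and hence at $\boldsymbol p$. Equation (7) now gives $0=\beta$, a contradiction.

If $\beta=0$, Theorem 2 gives $v=1_{\mathcal{RA}}$ on $\overline{\mathcal X}$. This function is discontinuous at every point of $\partial\mathcal{RA}$, again a contradiction. ∎

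Proposition 2 does not affect the verification criteria of [1], none of which imposes (9).

## IV. Examples

The first example shows the role of the factor $e^w$. The second shows that (6) admits pairs that (3) and (4) exclude.

**Example 1.** Consider $\dot x=-y$, $\dot y=x$, with $\mathcal X=\{x^2+y^2<1\}$ and $\mathcal X_r=\mathcal X\cap\{x>-1/2\}$. Take $v=1-x^2-y^2$ and $w=-2y$.

On $\overline{\mathcal X\setminus\mathcal X_r}$ we have $\mathcal Lv=0$ and $\mathcal Lw=-2x\ge1\ge v$, so (3)–(5) hold with $\alpha=0$. Since $v$ is constant along trajectories, differentiating $v$ at a maximizer would give no contradiction. The product $u=ve^{-2y}$, however, satisfies $\mathcal Lu=-2xu\ge u>0$ on $\mathcal X\setminus\mathcal X_r$. Thus $\mathcal{RA}=\mathcal X$.

**Example 2.** Consider $\dot x=1$, with $\mathcal X=(-1,1)$ and $\mathcal X_r=(1/2,1)$. Take $v=1-x^2$ and $w=2x$.

On $(0,1/2]$ we have $v>0$ and $\mathcal Lv<0$, so (3) fails for every permitted $\alpha$. Nevertheless,

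$$\mathcal Lv+v\,\mathcal Lw=2(1-x-x^2)\ge\tfrac12,\quad\forall x\in(-1,\tfrac12],$$

and Theorem 1 gives $\mathcal{RA}=\mathcal X$.

## V. Conclusion and Future Work

We proved the soundness of guidance-barrier functions by maximizing $ve^w$ over the states at which the reach-avoid property fails. Safety and reachability come from the same step, and the value function theorems of [1] follow from it.

Constraint (6) is weaker than (3) and (4), but it contains a product of the two unknowns. It is linear in $v$ for fixed $w$ and affine in $w$ for fixed $v$. Whether alternating between these two convex problems lowers the polynomial degrees needed in practice remains to be tested.
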